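\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{The Limits of the Random Drop: A Square-Root Law for Covariate-Balanced Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The LOOP estimator remains exactly unbiased under complete, blocked and paired randomization if, along with each observation, one more is dropped at random before the imputation model is fit. We ask how many must be dropped when the design balances $q$ general covariates among $N$ units. We assume equal treatment probabilities, require unbiasedness for every imputation method, and count the expected number of extra observations dropped, averaged over units. For an explicit family of covariates, every design that reduces the expected Mahalanobis imbalance to a fraction $\eps$ of its Bernoulli value must drop at least $(1-\eps)\sqrt q$. Conversely, for arbitrary covariates we construct a design and a drop rule that match this bound, including the constant, as the largest leverage becomes small relative to $\eps$. With treatment probability $1/2$, the design can bring $\eps$ down to twice the largest leverage while dropping fewer than $\sqrt{2q}$ observations. Somewhat better balance can cost far more. For Gaussian covariates with $q$ between constant multiples of $\log N$ and $N$, reducing $\eps$ below a constant multiple of $q/[N\log(N/q)]$ forces order $q/\log(N/q)$ drops.
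\end{abstract}

\section{Introduction}

Covariates can be used twice in a randomized experiment. They can be balanced when treatment is assigned, and they can be adjusted for when the data are analyzed. These two uses can conflict. Adjustment is easiest to justify when assignments are independent, and a design achieves balance by making them dependent.

The LOOP estimator of Wu and Gagnon-Bartsch \cite{LOOP}, which builds on Aronow and Middleton \cite{AM}, illustrates the conflict. It imputes each unit's potential outcomes from the other units. With independent assignments it is exactly unbiased, whatever imputation method is used. With a fixed number of treated units this argument fails, because the other assignments reveal the one that was left out. Wu and Gagnon-Bartsch repair it with a ``random drop'': one unit from the opposite arm is left out as well. They note that the same device works for blocked and paired designs; see also \cite{PLOOP}.

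Other work on exact unbiasedness treats similar designs. Spiess \cite{Spiess} characterizes unbiased estimators as leave-one-out adjustments under Bernoulli assignment and as leave-two-out adjustments under complete randomization. Abadie et al.\ \cite{Abadie} study ridge versions for these two designs. Lu et al.\ \cite{Lu} develop conditional cross-fitting for Bernoulli, completely randomized and stratified experiments. However, matching and stratification can balance only a few covariates \cite{Cytrynbaum}. Designs intended for many covariates, such as the cube method \cite{DT}, rerandomization \cite{MR} and the Gram--Schmidt walk \cite{Harshaw}, have no blocks from which to choose a unit to drop.

In this paper, we determine how far the random drop can be extended. The quantity we study has relatives in probability theory. Dropping one unit corresponds to the stochastic covering property of Pemantle and Peres \cite{PP}, and dropping several corresponds to the coupling independence of Chen and Zhang \cite{CZ}. (Both notions also involve further conditioning, which we do not need.) We are not aware of earlier bounds relating this quantity to covariate balance.

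Throughout, all units have the same treatment probability, and a drop rule must give unbiasedness for every imputation method. Our findings are as follows. (1) With a fixed number treated and at most one extra drop per unit, the only covariates that can be balanced exactly are those constant on blocks. (2) For certain sets of $q$ covariates, any design that removes a fraction $1-\eps$ of the imbalance must drop $(1-\eps)\sqrt q$ extra observations on average. (3) For all covariates with leverages small relative to $\eps$, a new design asymptotically attains this bound. This construction is our main result. (4) For Gaussian covariates, the square-root law fails once $\eps$ falls below the leverage by a logarithmic factor.

Section \ref{motivation} explains why a square root should appear, and Section \ref{drop} defines the drop number. Section \ref{lower} gives lower bounds, and Section \ref{design} gives the design and its drop rule. In Section \ref{results} we apply these results to two families of covariates. Section \ref{discussion} discusses limitations.

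\section{Motivation} \label{motivation}

Wu and Gagnon-Bartsch were motivated by a contract in which payment is proportional to the estimated treatment effect, so that a biased estimate means a biased payment. Consider a similar experiment in which all participants are known in advance. The parties want the arms to be comparable on $q$ covariates. They also want to adjust with a random forest, and to keep exact unbiasedness. How much training data must they give up?

If the design balances the covariates, the imbalance among the other units tends to point away from the covariate vector $Z_i$ when unit $i$ is treated, and toward it otherwise. The dropped units must conceal this. One might expect to need about $q$ of them, since restoring $q$ linear equations generally takes $q$ variables. However, the information about unit $i$ lies mainly in the single direction $Z_i$. A typical unit has a component of relative size $1/\sqrt q$ in that direction, so about $\sqrt q$ units might be enough.

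This is only a heuristic. The units that compensate for $i$ disturb the other $q-1$ directions, and these disturbances might call for further drops. The concealment must also be exact. The design in Section \ref{design} handles both problems.

\section{The Drop Number} \label{drop}

\subsection{Model and Notation}

We follow the notation of \cite{LOOP}. There are $N$ units, with fixed potential outcomes $t_i$ and $c_i$ and fixed covariates $Z_i\in\mathbb R^q$. Fix $0<p<1$ and write $v=p(1-p)$. A \emph{design} is any distribution of $T\in\{0,1\}^N$ with $P(T_i=1)=p$ for all $i$. We observe $Y_i=T_it_i+(1-T_i)c_i$. With $U_i=(T_i-p)/v$, the LOOP estimator is
\[
\hat\tau=\frac1N\sum_{i=1}^N\hat\tau_i,\qquad \hat\tau_i=(Y_i-\hat m_i)U_i,
\]
where $\hat m_i$ is an imputation of $m_i=(1-p)t_i+pc_i$. Writing $\tau_i=t_i-c_i$, we have
\begin{equation}
\hat\tau_i-\tau_i=(m_i-\hat m_i)U_i. \label{error}
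\end{equation}

Let $Z$ be the $N\times q$ covariate matrix, of rank $q$ with $1\le q<N$. An intercept, if wanted, is one of its columns. Define
\[
H=Z(Z^\top Z)^{-1}Z^\top,\qquad h=\frac{1}{4v}\max_i H_{ii}.
\]
When $p=1/2$, $h$ is the largest leverage. Since $\tr H=q$, we always have $q/N\le 4vh$.

The squared Mahalanobis length of $\sum_iU_iZ_i$, standardized by its covariance under Bernoulli assignment, is $\|H(T-p\one)\|^2/v$. We define the \emph{imbalance} of a design as
\begin{equation}
\eps=\frac{\E\|H(T-p\one)\|^2}{vq}=\frac{\tr(HC)}{q}, \label{imbalance}
\end{equation}
where $C$ is the correlation matrix of $T$. Bernoulli assignment has $\eps=1$. We write $e_1,\dots,e_N$ for the standard basis of $\mathbb R^N$.

\subsection{Drop Rules and Couplings}

A \emph{drop rule} for unit $i$ uses $T$ and auxiliary randomness to choose a set $D_i$ of units other than $i$. The imputation $\hat m_i$ is computed without the observations in $D_i\cup\{i\}$. Because the potential outcomes and covariates are fixed, $\hat m_i$ is a function of
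\[
R_i=\bigl(D_i,\ (T_j)_{j\notin D_i\cup\{i\}}\bigr)
\]
and possibly of an independent random seed. By (\ref{error}), the bias of $\hat\tau_i$ is $\E(\hat m_i\mid T_i=0)-\E(\hat m_i\mid T_i=1)$. This vanishes for every function of $R_i$ if and only if $R_i$ is independent of $T_i$. We then call the rule \emph{valid}. Likewise, $\hat\tau$ is unbiased for every choice of the $N$ imputation functions if and only if all $N$ rules are valid. Under a valid rule, (\ref{error}) also gives the formula $\mathrm{Var}(\hat\tau_i)=\E(\hat m_i-m_i)^2/v$ of \cite{LOOP}.

The \emph{drop number} $\kappa_i$ of a design is the smallest value of $\E|D_i|$ over valid rules. We set
\[
\bar\kappa=\frac1N\sum_{i=1}^N\kappa_i,\qquad
\kappa^*(\eps)=\inf\{\bar\kappa:\text{designs with imbalance at most }\eps\}.
\]
The random drop of \cite{LOOP} shows that $\kappa_i\le1$ for complete, blocked and paired randomization.

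\begin{lemma}\label{coupling}
The drop number $\kappa_i$ is the minimum of $\E\,\#\{j\ne i:T^1_j\ne T^0_j\}$ over all pairs $(T^1,T^0)$ in which $T^a$ has the distribution of $T$ given $T_i=a$.
\end{lemma}

\begin{proof}
The minimum exists because the joint distributions form a compact set. Given a valid rule, draw $R_i$, and then draw each $T^a$ from the distribution of $T$ given $R_i$ and $T_i=a$. By validity, each $T^a$ has the required distribution. The two vectors agree outside $D_i\cup\{i\}$.

Conversely, take a pair, draw $T_i$ independently of it, and set $T=T^{T_i}$. Then $T$ follows the design. Let $D_i$ be the set of $j\ne i$ at which the pair disagrees; given $T$, it can be drawn from its conditional distribution. Now $R_i$ is a function of the pair, so it is independent of $T_i$.
\end{proof}

By Kantorovich duality, it follows that
\begin{equation}
\kappa_i=\max_f\ \E[f(T)U_i], \label{dual}
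\end{equation}
where $f$ ranges over functions that ignore $T_i$ and change by at most 1 when any other assignment changes. Thus $\kappa_i$ is convex and continuous as a function of the design. Equation (\ref{dual}) also gives the cost of skipping the drop. Among leave-one-out imputations that no single assignment can change by more than $\beta$, the largest bias of $\hat\tau$ is exactly $\beta\bar\kappa$.

\section{Lower Bounds from Correlations} \label{lower}

For any pair as in Lemma \ref{coupling}, we have $C_{ij}=\E(U_iT_j)=\E(T^1_j-T^0_j)$. Hence
\begin{equation}
\sum_{j\ne i}|C_{ij}|\le\kappa_i. \label{rowsum}
\end{equation}
We draw two conclusions from this inequality.

\subsection{Dropping One Observation: Exact Balance Implies Blocks}

We say that $a\in\mathbb R^N$ is \emph{exactly balanced} if $\sum_ia_iU_i=0$ almost surely, that is, if $a^\top Ca=0$.

\begin{proposition}\label{blocks}
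Suppose that the number of treated units is fixed and that $\kappa_i\le1$ for every $i$. Then the units can be partitioned into blocks so that a vector is exactly balanced if and only if it is constant on each block.
\end{proposition}

\begin{proof}
For any $a$,
\[
a^\top Ca=\sum_i\Bigl(1-\sum_{j\ne i}|C_{ij}|\Bigr)a_i^2+\sum_{i<j}|C_{ij}|\bigl(a_i+\mathrm{sign}(C_{ij})a_j\bigr)^2 .
\]
Every term is nonnegative by (\ref{rowsum}). The vector $\one$ is exactly balanced, so the coefficients in the first sum vanish and $C_{ij}\le0$ for $i\ne j$. Therefore $a^\top Ca=\sum_{i<j}|C_{ij}|(a_i-a_j)^2$. Take as blocks the connected components of the graph that joins $i$ and $j$ when $C_{ij}\ne0$.
\end{proof}

\subsection{Dropping Several Observations: The Cost of Balance}

\begin{proposition}\label{coherence}
Let $\mu=\max_{i\ne j}|H_{ij}|$. Every design with imbalance $\eps$ satisfies $N\mu\bar\kappa\ge(1-\eps)q$.
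\end{proposition}

\begin{proof}
By (\ref{imbalance}) and (\ref{rowsum}), $q\eps=q+\sum_{i\ne j}H_{ij}C_{ij}\ge q-\mu\sum_i\kappa_i$.
\end{proof}

A version of this bound survives if we allow weights. Take $p=1/2$, and multiply $\hat m_i$ by a random weight $\omega_i$ of either sign with $\E(\omega_i\mid T)=1$. Unbiasedness for every imputation now means $\E(\omega_iU_i\mid R_i)=0$. It follows that $C_{ij}=\E[\omega_iU_i(T_j-\frac12)1\{j\in D_i\}]$ for $j\ne i$. Thus (\ref{rowsum}) and Proposition \ref{coherence} hold with $\E(|\omega_i||D_i|)$ in place of $\kappa_i$, and smaller drops must be paid for with larger weights.

\section{The Projection Design} \label{design}

In this section, we construct a design with small imbalance and a small drop number. It first draws treatment probabilities that balance the covariates exactly, most of which are 0 or 1. It then assigns treatment independently with those probabilities. Let
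\[
W=\{y\in\mathbb R^N:Z^\top y=0\},\qquad
\mathcal P=\{y\in W:-p\le y_j\le1-p\text{ for all }j\}.
\]
For $g\in W$, let $x(g)$ be the point of $\mathcal P$ nearest to $g$, and let
\[
\Phi(g)=\max_{y\in\mathcal P}\Bigl(g^\top y-\tfrac12\|y\|^2\Bigr).
\]
The maximum is attained only at $x(g)$. The map $x$ is 1-Lipschitz, and $\Phi$ is convex and continuously differentiable on $W$ with gradient $x$. Since $\mathcal P$ contains a neighborhood of 0 in $W$, $\Phi$ grows linearly in every direction.

Fix a tuning parameter $k>0$ and put $\lambda=k/(Nv)$. The \emph{projection design} has two steps:
\begin{enumerate}
\item Draw $G\in W$ from the density proportional to $\exp(-\lambda\Phi(g))$.
\item Independently draw uniforms $V_1,\dots,V_N$ on $[0,1]$, and set $T_j=1\{V_j\le p+x_j(G)\}$.
\end{enumerate}

\begin{theorem}\label{main}
For any covariates and any $k>0$, the projection design treats every unit with probability $p$, and satisfies
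\[
\eps\le h+\frac{k}{4vN},\qquad
\bar\kappa\le\sqrt{q\Bigl(1+\frac{q-1}{k}\Bigr)}.
\]
\end{theorem}

For example, $p=1/2$ and $k=q$ give $\eps\le2h$ and $\bar\kappa\le\sqrt{2q-1}$. When $q=1$ the bound is one observation, as in \cite{LOOP}.

Several ingredients have earlier sources. The polytope $\mathcal P$ is that of the cube method \cite{DT}. Rothvoss \cite{Rothvoss} obtains partial colorings by projecting a Gaussian vector onto a convex subset of the cube. We replace the Gaussian by a distribution whose score is proportional to the projection itself. Up to scaling, this makes the distribution of $x(G)$ a moment measure \cite{CK}, and the integration by parts below is the one Fathi \cite{Fathi} uses to construct Stein kernels.

We prove the statements about probabilities and balance in Section \ref{balance}, and the statement about $\bar\kappa$ in Sections \ref{rule} and \ref{count}.

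\subsection{Treatment Probabilities and Balance} \label{balance}

Let $F=\{j:-p<x_j(g)<1-p\}$ be the set of units whose assignments are left to step 2. Let $I_F$ be the diagonal matrix indicating $F$, and let $H_F$ be the orthogonal projection onto the column space of $I_FZ$. Then
\[
J=I_F-H_F
\]
is the orthogonal projection onto $\{y\in W:y_j=0\text{ for }j\notin F\}$. Note that $JH=0$ and $\tr H_F\le q$.

\begin{lemma}\label{jacobian}
For almost every $g\in W$, the derivative of $x$ at $g$ is the restriction of $J$ to $W$.
\end{lemma}

\begin{proof}
Partition $W$ into finitely many sets according to which coordinates of $x(g)$ equal $-p$ and which equal $1-p$. On one such set, the affine space $A=\{y\in W:y_j=x_j(g)\text{ for }j\notin F\}$ does not depend on $g$. Points of $A$ near $x(g)$ belong to $\mathcal P$, so $x(g)$ is a local minimizer of $\|g-y\|$ on $A$. By convexity it is the global minimizer. Thus $x$ agrees on this set with the projection onto $A$, whose linear part is $J$. Two Lipschitz maps have the same derivative almost everywhere on the set where they agree.
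\end{proof}

Inside expectations, $x$, $F$ and $J$ are evaluated at $G$. Let $w_i=(I-H)e_i\in W$. The derivative of $\Phi$ along $w_i$ is $x^\top w_i=x_i$, and the derivative of $x_j$ along $w_i$ is $(Jw_i)_j=J_{ij}$. The density of $G$ decays exponentially, so integration by parts gives $\lambda\E(x_i\psi)=\E(\partial_{w_i}\psi)$ for every bounded Lipschitz function $\psi$. Taking $\psi=1$ and $\psi=x_j$, we obtain
\begin{equation}
\E(x)=0,\qquad \lambda\E(xx^\top)=\E(J). \label{moments}
\end{equation}
The first identity shows that $P(T_i=1)=p$. Since $p+x_i$ lies in $[0,1]$ and has mean $p$, we have $\E(x_i^2)\le v$. The second identity therefore gives
\begin{equation}
\E(J_{ii})\le\lambda v=k/N. \label{diag}
\end{equation}
Because $1\{j\in F\}=J_{jj}+(H_F)_{jj}$, any fixed numbers $u_j\ge0$ satisfy
\begin{equation}
\E\sum_{j\in F}u_j\le\frac kN\sum_{j=1}^Nu_j+q\max_ju_j. \label{free}
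\end{equation}
In particular, $\E|F|\le k+q$.

Given $G$, the assignments are independent and $T-p\one$ has mean $x$, where $Hx=0$. The conditional variance of $T_j$ is at most $1/4$, and it is zero for $j\notin F$. Hence
\begin{equation}
vq\eps=\E\|H(T-p\one)\|^2\le\frac14\,\E\sum_{j\in F}H_{jj}. \label{rounding}
\end{equation}
By (\ref{free}), the right side is at most $(kq/N+4vhq)/4$. This proves the bound on $\eps$.

\subsection{The Drop Rule} \label{rule}

Fix $i$. If $w_i=0$, then $x_i=0$ identically, $T_i$ is independent of the other assignments, and we take $D_i=\emptyset$. Otherwise, write $G=G_0+Sw_i$ with $G_0\perp w_i$. We will hide $T_i$ by moving $G$ along this line.

Given $G_0$, the scalar $S$ has density $f(s)\propto\exp(-\lambda\Phi(G_0+sw_i))$. Abbreviating $x(G_0+sw_i)$ to $x(s)$, we have
\[
f'(s)=-\lambda x_i(s)f(s).
\]
Integrating gives $\E(x_i\mid G_0)=0$. Thus $P(T_i=1\mid G_0)=p$, so \emph{the line is independent of $T_i$}. This is the reason for our choice of density.

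By Bayes' rule, the densities of $S$ given $G_0$ and $T_i=1$ or $T_i=0$ are respectively
\[
\frac{p+x_i}{p}f=f-\frac{f'}{\lambda p},\qquad
\frac{1-p-x_i}{1-p}f=f+\frac{f'}{\lambda(1-p)}.
\]
Their distribution functions $\Psi_1$ and $\Psi_0$ therefore satisfy
\begin{equation}
\Psi_0(s)-\Psi_1(s)=\frac{f(s)}{\lambda v}=\frac Nk f(s). \label{gap}
\end{equation}
Let $Q=\Psi_{T_i}(S)$. For $a\in\{0,1\}$, let $S^a=\inf\{s:\Psi_a(s)\ge Q\}$, and define
\[
T^a_j=1\{V_j\le p+x_j(S^a)\}\quad(j\ne i),\qquad
D_i=\{j\ne i:T^1_j\ne T^0_j\}.
\]
In words, we move $G$ to the corresponding quantile for the opposite value of $T_i$, repeat step 2 with the same uniforms, and drop the units whose assignments change.

We now check that this rule is valid. Given $(G_0,T_i)$, the variable $Q$ is uniform. The $V_j$ with $j\ne i$ are independent of $(G,T_i)$. Since $G_0$ is independent of $T_i$, so is the whole collection $(G_0,Q,(V_j)_{j\ne i})$. This collection determines $T^0$, $T^1$ and $D_i$. Moreover, $S^{T_i}=S$ almost surely, so $T_j=T_j^0=T_j^1$ for every retained unit $j$. Hence $R_i$ is almost surely a function of the collection, and is independent of $T_i$.

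\subsection{Counting the Dropped Observations} \label{count}

By (\ref{gap}), we have $S^0\le S^1$ and $P(S^0\le s<S^1\mid G_0)=(N/k)f(s)$. By Lemma \ref{jacobian} and Fubini's theorem, on almost every line the Lipschitz function $x_j(s)$ has derivative $J_{ij}$ for almost every $s$. Therefore
\begin{equation}
P(j\in D_i)=\E|x_j(S^1)-x_j(S^0)|
\le\E\int_{S^0}^{S^1}|J_{ij}(s)|\,ds
=\frac Nk\,\E|J_{ij}|. \label{pairdrop}
\end{equation}
The resulting bound also holds, trivially, when $w_i=0$.

It remains to bound the off-diagonal entries of a projection matrix. The calculation is familiar from the theory of projection constants \cite{KLL}. Let $d=\tr J$ and $r=\tr H_F\le q$, so that $|F|=d+r$. The matrix $J$ vanishes outside $F\times F$, and $\sum_{i,j}J_{ij}^2=d$. If $F$ is nonempty, then
\[
\sum_{i\ne j}J_{ij}^2=d-\sum_{i\in F}J_{ii}^2\le d-\frac{d^2}{|F|}=\frac{dr}{|F|}.
\]
Applying the Cauchy--Schwarz inequality to the $|F|(|F|-1)$ off-diagonal entries gives
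\[
\sum_{i\ne j}|J_{ij}|\le\sqrt{dr(d+r-1)}\le\sqrt{qd(d+q-1)},
\]
and the final bound also holds when $F$ is empty. This bound is concave and increasing in $d$, and $\E(d)\le k$ by (\ref{diag}). Summing (\ref{pairdrop}) and using Jensen's inequality,
\[
\bar\kappa\le\frac1k\,\E\sum_{i\ne j}|J_{ij}|\le\frac1k\sqrt{qk(k+q-1)}.
\]
This completes the proof of Theorem \ref{main}. \qed

\subsection{Choosing the Tuning Parameter}

\begin{corollary}\label{upper}
For any covariates and any $\eps$ with $h<\eps<1$,
\[
\kappa^*(\eps)\le\sqrt{\frac{q}{1-h/\eps}}
\qquad\text{and}\qquad
\kappa^*(\eps)\le\frac{(1-\eps)\sqrt q}{\bigl(1-\sqrt{h/\eps}\bigr)^{3/2}}.
\]
\end{corollary}

\begin{proof}
Take $k=4vN(\eps-h)$ in Theorem \ref{main}. Since $q\le4vhN$, we have $q/k\le h/(\eps-h)$, which gives the first bound.

For the second, let $\rho=\sqrt{h/\eps}$ and $\eps_0=\rho\eps$, so that $h/\eps_0=\rho$ and $\eps_0\le\rho$. With probability $\theta=(1-\eps)/(1-\eps_0)$, use the design just described with target $\eps_0$. Otherwise, use Bernoulli assignment. The imbalance is at most $\theta\eps_0+1-\theta=\eps$. By convexity, $\bar\kappa\le\theta\sqrt{q/(1-\rho)}$, and $\theta\le(1-\eps)/(1-\rho)$.
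\end{proof}

Two supplements appear in the appendix. Appendix \ref{every} bounds the drop number of every unit, at the price of a logarithmic factor in the imbalance. Appendix \ref{variance} shows that, when $q\ll k\ll N$, the design does not gain its balance by inflating the variance due to bounded residuals.

\section{Results} \label{results}

We now evaluate these bounds for two families of covariates. The first shows that the constant in Corollary \ref{upper} is sharp. The second shows that some condition relating $\eps$ to the leverage is needed.

\subsection{Example 1: The Square-Root Law Is Sharp}

\begin{theorem}\label{sharp}
Let $q\ge4$ be a power of 4, and let $L$ be an integer with $2\le L\le\sqrt q+1$. There are $N=Lq$ units with covariates in $\{-1,0,1\}^q$, all of leverage $1/L$, for which every design with imbalance $\eps$ satisfies
\[
\bar\kappa\ge(1-\eps)\sqrt q.
\]
For these covariates, with $p$ and $0<\eps<1$ fixed and $L\to\infty$,
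\[
\kappa^*(\eps)=\bigl(1+O(L^{-1/2})\bigr)(1-\eps)\sqrt q.
\]
\end{theorem}

\begin{proof}
We use the mutually unbiased bases of Wocjan and Beth \cite{WB}. Let $b=\sqrt q$, and index the covariates by the points of the affine plane over the field with $b$ elements. Choose $L$ of its $b+1$ classes of parallel lines. For each of the $Lb$ chosen lines, create $b$ units. Their covariate vectors vanish off the line, and on the line they are the rows of a $b\times b$ Hadamard matrix.

Each point lies on $L$ chosen lines, so $Z^\top Z=LbI$ and $H_{ij}=Z_i^\top Z_j/(Lb)$. In particular, $H_{ii}=1/L$. Distinct units from the same line have orthogonal covariate vectors, and distinct lines share at most one point. Hence $\mu\le1/(Lb)$ and $N\mu\le\sqrt q$. The lower bound follows from Proposition \ref{coherence}. The upper bound is Corollary \ref{upper} with $h=1/(4vL)$.
\end{proof}

For instance, take $p=1/2$, $q=256$ and $N=4096$. The best design that removes three quarters of the imbalance drops between 12 and 18.5 extra observations on average.

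\subsection{Example 2: Gaussian Covariates and the Cost of Tighter Balance}

In this example the entries of $Z$ are drawn independently from $N(0,1)$ and then held fixed. The design may depend on $Z$ in any way.

\begin{theorem}\label{gaussian}
Suppose that $24\log N\le q\le vN/2$. The probabilities below refer to the draw of $Z$.
\begin{enumerate}
\item[(a)] With probability at least $1-2/N$, for all $\eps$ with $q/(vN)\le\eps<1$,
\[
(1-\eps)\sqrt{\frac{q}{24\log N}}\le\kappa^*(\eps)\le\sqrt{2q}.
\]
\item[(b)] Let $K$ be an integer with $1\le K\le vN/2$. With probability at least $1-e^{-K}$, every design with
\[
\eps\le\Bigl(\frac{K}{87N}\Bigr)^{1+2K/q}
\]
has $\bar\kappa\ge K/2$. For $K=\lfloor q/\log(eN/q)\rfloor$, it is enough that $\eps\le87^{-3}K/N$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{gaussianproof}. When $q$ is a small fixed fraction of $N$, the two ranges of $\eps$ are separated by a constant factor. In the first range, order $\sqrt N$ drops suffice. In the second, a fixed fraction of the sample must be dropped.

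Designs as well balanced as those in (b) do exist. Turner, Meka and Rigollet \cite{TMR} show that if $q\to\infty$ and $q=o(N)$, then with probability tending to one there is a $\sigma\in\{-1,1\}^N$ with $\|Z^\top\sigma\|_\infty=O(\sqrt N\,2^{-N/q})$. In this regime the smallest eigenvalue of $Z^\top Z$ is $(1-o(1))N$. Randomizing between $\sigma$ and $-\sigma$ thus gives $p=1/2$ and $\eps=O(4^{-N/q})$.

This example also rules out a simpler alternative to the projection design. One could split the units into groups, balance each group independently, and drop the whole group containing $i$. Appendix \ref{gaussianproof} shows that, with the probability given in (b), groups of size at most $K=\lfloor q/\log(eN/q)\rfloor$ leave $\eps$ above an absolute constant. The projection design reaches $\eps=q/(vN)$ with at most $\sqrt{2q}$ drops.

\section{Discussion} \label{discussion}

The random drop extends well beyond blocked designs. When leverages are small, almost all of the imbalance in $q$ covariates can be removed while the LOOP estimator remains exactly unbiased for every imputation method. The cost is about $\sqrt q$ extra observations per fit on average, and for some covariates no design can pay less.

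Our lower bounds concern procedures that must work for every imputation method. They do not exclude exact bias corrections for a particular method, such as least squares. Our upper bounds concern designs built for the purpose, and we do not know whether rerandomization or the Gram--Schmidt walk attains them. The projection design needs the covariates in advance and does not fix the number treated. Its guarantees assume an exact draw from a log-concave density and exact one-dimensional quantiles, and we have not studied numerical error. For Gaussian covariates, the gap of order $\sqrt{\log N}$ in Theorem \ref{gaussian}(a) remains open, as does a matching upper bound in (b). We also leave open the estimation of $\mathrm{Var}(\hat\tau)$ under this design.

\appendix

\section{Proof of Theorem \ref{gaussian}} \label{gaussianproof}

The column space of $Z$ is a uniformly random subspace of dimension $q$. We use Lemma 2.2 of Dasgupta and Gupta \cite{DG}. For a fixed unit vector $u$, it states that
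\begin{equation}
\exp\Bigl[\frac q2(1-\beta+\log\beta)\Bigr] \label{tail}
\end{equation}
bounds $P(\|Hu\|^2\le\beta q/N)$ when $0<\beta<1$, and bounds $P(\|Hu\|^2\ge\beta q/N)$ when $\beta>1$.

\subsection*{Part (a)}

Let $\gamma=\sqrt{24\log N/q}\le1$. For $\beta=1\pm\gamma$ we have $1-\beta+\log\beta\le-\gamma^2/4$, so each tail has probability at most $N^{-3}$. Apply this to the $N^2$ vectors $e_i$ and $(e_i\pm e_j)/\sqrt2$, $i<j$. With probability at least $1-2/N$, each of them has $\|Hu\|^2$ within $\gamma q/N$ of $q/N$. Since
\[
2H_{ij}=\|H(e_i+e_j)/\sqrt2\|^2-\|H(e_i-e_j)/\sqrt2\|^2,
\]
we then have $\mu\le\gamma q/N$, and Proposition \ref{coherence} gives the lower bound. We also have $h\le q/(2vN)\le\eps/2$, so Corollary \ref{upper} gives the upper bound.

\subsection*{Part (b)}

We show that well-balanced assignments form small clusters that are far apart, and that hiding $T_i$ often requires a move between clusters. Clustering of this kind is known as an overlap gap; Gamarnik and K{\i}z{\i}lda\u{g} \cite{GK} establish one for number partitioning.

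Set
\[
\delta=\frac1e\Bigl(\frac{K}{2e^2N}\Bigr)^{2K/q}.
\]
At $\beta=\delta$, the bound (\ref{tail}) is at most $(e\delta)^{q/2}=[K/(2e^2N)]^K$. At most $(2eN/K)^K$ vectors in $\{-1,0,1\}^N$ have $K$ or fewer nonzero entries. Hence, with probability at least $1-e^{-K}$,
\begin{equation}
\|Hu\|^2\ge\frac{\delta q}{N}\|u\|^2\quad\text{for all }u\in\{-1,0,1\}^N\text{ with }\|u\|^2\le K. \label{sparse}
\end{equation}
Assume (\ref{sparse}). Since $32e<87$ and $2e^2<87$, the hypothesis implies $\eps\le\delta K/(32N)$. Let
\[
\mathcal B=\Bigl\{a\in\{0,1\}^N:\|H(a-p\one)\|^2\le\frac{\delta Kq}{8N}\Bigr\}.
\]
By (\ref{imbalance}) and Markov's inequality, $P(T\notin\mathcal B)\le v/4$.

Any $a,a'\in\mathcal B$ satisfy $\|H(a-a')\|^2\le\delta Kq/(2N)$. By (\ref{sparse}), if their Hamming distance is at most $K$, then it is at most $K/2$. Being within distance $K/2$ is therefore an equivalence relation on $\mathcal B$, and members of different classes differ in at least $K+1$ coordinates.

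Choose a representative of each class. Let $A_i$ be the set of assignments that lie outside $\mathcal B$ or differ from their representative in coordinate $i$. Then
\[
\sum_iP(T\in A_i)\le\frac{Nv}{4}+\frac K2\le\frac{Nv}{2}.
\]
Now take any pair $(T^1,T^0)$ as in Lemma \ref{coupling}. If neither vector lies in $A_i$, their representatives differ in coordinate $i$. The vectors then belong to different classes, and so differ in at least $K$ other coordinates. Since $p$ and $1-p$ are both at least $v$,
\[
P(T^1\in A_i)+P(T^0\in A_i)\le P(T\in A_i)/v.
\]
Thus $\kappa_i\ge K[1-P(T\in A_i)/v]$. Averaging over $i$ gives $\bar\kappa\ge K/2$.

For the last claim, let $\ell=\log(eN/q)\ge1$ and $K=\lfloor q/\ell\rfloor$. The assumptions on $q$ give $1\le K\le vN/2$. The function $y\log(87N/y)$ is increasing for $0<y\le N$, so
\[
K\log\frac{87N}{K}\le\frac q\ell(\log87+\ell-1+\log\ell)\le\frac q\ell\bigl(\log87+2(\ell-1)\bigr)\le q\log87.
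\]
Hence $[K/(87N)]^{2K/q}\ge87^{-2}$, as required. \qed

\subsection*{Independent Groups}

Keep this value of $K$, so that $\delta\ge87^{-2}/e$, and assume (\ref{sparse}). Suppose that the design is independent across groups $B$ of size at most $K$. If $T'$ is an independent copy of $T$, then
\[
vq\eps=\frac12\sum_B\E\|HI_B(T-T')\|^2\ge\frac{\delta q}{2N}\E\|T-T'\|^2=\delta vq.
\]
Thus $\eps\ge87^{-2}/e$. By linearity, the same bound holds for mixtures of such designs.

\section{A Bound for Every Unit} \label{every}

\begin{proposition}
For any covariates and any $0<\eta\le1$, there is a design with
\[
\eps\le9h\eta^{-2}\log(eN/q),\qquad \max_i\kappa_i\le(1+\eta)^{3/2}\sqrt q.
\]
\end{proposition}

\begin{proof}
The designs satisfying the first inequality form a compact convex set, and each $\kappa_i$ is convex and continuous by (\ref{dual}). By the minimax theorem, it suffices to find, for each probability vector $\alpha$, such a design with $\sum_i\alpha_i\kappa_i\le(1+\eta)^{3/2}\sqrt q$.

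Sort the units by decreasing $\alpha_i$. Cut them into consecutive groups $B_0,\dots,B_m$ of sizes $n_0=\lceil2q/\eta\rceil$ and $n_l=\lfloor(1+\eta)n_{l-1}\rfloor$, where the last group may be incomplete. Since $n_l\ge(1+\eta/2)n_{l-1}$, we have $m\le(3/\eta)\log(eN/q)$. Use Bernoulli assignment in $B_0$, which amounts to setting $x=0$ there. In each other group, independently, use the projection design with $k=q/\eta$.

The covariates of a group may have rank below $q$. This is harmless, because (\ref{free}) and the bound on $\bar\kappa$ use only that the rank is at most $q$. (If $W=\{0\}$, we take $x=0$.) The combined vector $x$ satisfies $Z^\top x=0$, so (\ref{rounding}) holds and gives $\eps\le h\E|F|/q$. Also,
\[
\E|F|\le n_0+m(q+q/\eta)\le9q\eta^{-2}\log(eN/q),
\]
which proves the bound on $\eps$.

The drop numbers vanish in $B_0$, and in $B_l$ they sum to at most $n_l\sqrt{q(1+\eta)}$. By the ordering,
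\[
n_l\max_{i\in B_l}\alpha_i\le(1+\eta)\sum_{i\in B_{l-1}}\alpha_i.
\]
Summing over $l\ge1$ completes the proof.
\end{proof}

\section{Variance with Fixed Imputations} \label{variance}

Suppose that the $\hat m_i$ are fixed in advance, for example at zero. Let $a_i=m_i-\hat m_i$, and let $\tilde a=(I-H)a$ be the vector of residuals. We show that under the projection design,
\begin{equation}
N\,\mathrm{Var}(\hat\tau)\le\frac1v\left[\frac{\|\tilde a\|^2}{N}+\frac qk\|\tilde a\|_\infty^2+\frac{k+q}{4vN}\|a\|_\infty^2\right]. \label{varbound}
\end{equation}
The first term is what the best fixed linear adjustment achieves under Bernoulli assignment. The other two tend to zero if $p$ is fixed, the entries of $a$ and $\tilde a$ are bounded, and $q\ll k\ll N$.

By (\ref{error}), $N\,\mathrm{Var}(\hat\tau)=\mathrm{Var}(a^\top T)/(Nv^2)$. Conditioning on $G$ and using $a^\top x=\tilde a^\top x$,
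\[
\mathrm{Var}(a^\top T)\le\E(\tilde a^\top x)^2+\frac14\,\E\sum_{j\in F}a_j^2.
\]
By (\ref{moments}), and because $I_F-J=H_F$ is positive semidefinite,
\[
\E(\tilde a^\top x)^2=\frac1\lambda\E(\tilde a^\top J\tilde a)\le\frac{Nv}{k}\,\E\sum_{j\in F}\tilde a_j^2.
\]
Applying (\ref{free}) to both sums gives (\ref{varbound}).

\end{document}
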